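\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pop}{\mathsf{pop}}
\newcommand{\sil}{\mathsf{sil}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\push}[1]{\overset{#1}{\Longrightarrow}}

\title{A Doubly Exponential Bound for Deterministic Pushdown Automata
with $\omega$-Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

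\begin{document}
\maketitle

\begin{abstract}
We show that if a deterministic pushdown automaton of size $n$ with Muller
acceptance recognises an $\omega$-regular language, then it has an equivalent
deterministic parity automaton with $2^{2^{\poly(n)}}$ states. Infinite words
thus obey the bound that Valiant proved for finite words, and the bound is
optimal up to the polynomial. We give an algorithm that, in doubly exponential
time, either builds the parity automaton or reports that the language is not
$\omega$-regular. We also show that this regularity problem is EXPTIME-hard,
already for B\"uchi acceptance. As an application, one can decide in doubly
exponential time whether a learner for weak deterministic B\"uchi automata
terminates on a given deterministic pushdown target.
\end{abstract}

\section{Introduction}

In Angluin-style learning~\cite{Ang87}, a learner builds a finite automaton for
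a language $L$ from the answers to membership and equivalence queries. Its cost
is measured in the size of the minimal automaton of $L$, whatever description
of $L$ the teacher holds. For weak deterministic B\"uchi automata (wDBAs),
Alluwaym, Li, Schewe and Tang~\cite{ALST25} improved the algorithm of Maler and
Pnueli~\cite{MP95} so that it asks at most one equivalence query per state.
They remark that their learner runs forever on a target that is not weak, and
compare this with running Angluin's algorithm on a pushdown language.

This remark raises a quantitative question. Suppose that the teacher holds a
deterministic pushdown automaton (DPDA) over infinite words, such as the model
of a recursive reactive program. It can then answer both kinds of queries. How
large can the conjectures grow before we know that no finite automaton will
ever be found?

Over finite words, the answer is classical. Stearns~\cite{Ste67} showed that
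regularity of DPDAs is decidable, Valiant~\cite{Val75} proved a doubly
exponential bound on the finite automaton, and the examples of Meyer and
Fischer~\cite{MF71} show that two exponentials are needed. Over infinite words,
Cohen and Gold~\cite{CG78} raised the regularity problem in 1978. L\"oding and
Repke~\cite{LR12} solved it for DPDAs with weak acceptance. Their method also
decides equivalence, so it cannot carry over unchanged to B\"uchi acceptance,
where equivalence is undecidable even for one-counter automata~\cite{BGHH17}.

In this paper, we determine the cost of the translation for all DPDAs with
Muller acceptance. Silent moves are allowed, and the acceptance condition may
be given by a Boolean circuit, which covers B\"uchi, parity, Rabin and Streett
conditions. For such a DPDA of size $n$ with language $L$, we prove the
following.
\begin{enumerate}
\item If $L$ is $\omega$-regular, it has a deterministic parity automaton with
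$2^{2^{\poly(n)}}$ states (Theorem~\ref{thm:main}). This is optimal up to the
polynomial (Theorem~\ref{thm:size}).
\item In time $2^{2^{\poly(n)}}$, one can decide whether $L$ is
$\omega$-regular and, if so, construct this automaton (Theorem~\ref{thm:main}).
Within the same time, one can decide whether $L$ has a wDBA
(Corollary~\ref{cor:learn}).
\item Deciding whether $L$ is $\omega$-regular is EXPTIME-hard, already for
B\"uchi and for co-B\"uchi acceptance (Theorem~\ref{thm:hard}).
\end{enumerate}
We do not close the gap between EXPTIME and 2-EXPTIME.

Our main observation is that the limit behaviour of $L$ can be described by a
nondeterministic graph of only \emph{singly} exponential size, which we call a
\emph{guide}. It plays the part of the loop words in~\cite{ALST25}: it serves
both to tell states apart and to decide acceptance. Each of these two tasks
costs one exponential in the size of the guide, and the two costs multiply
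instead of stacking up.

\paragraph{Related work.}
L\"oding~\cite{Lod14} surveys decision problems for DPDAs over infinite words.
The result of~\cite{LR12} assumes that the \emph{automaton} is weak, whereas
Corollary~\ref{cor:learn} asks whether the \emph{language} of an arbitrary DPDA
is weak and regular. G\"oller and Parys~\cite{GP26} extend Valiant's bound in
another direction, to weak bisimulation finiteness, where there is no
acceptance condition on infinite runs.

From~\cite{Ste67,Val75} we take the analysis of repeated stack segments through
their return states and their silent pops. Over infinite words, a segment can
matter even though no finite word detects it (Example~\ref{ex:phase}), so it
cannot simply be deleted. Our graphs are in the spirit of the regular
approximations of grammars by Mohri and Nederhof~\cite{MN01}, but we need them
to be exact. The levels of Section~\ref{sec:levels} are an algebraic variant of
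Wagner's chains~\cite{Wag79} and of the natural colours of Ehlers and
Schewe~\cite{ES22}, and our final automaton is assembled from a chain of
co-B\"uchi languages as in~\cite{ES22}. Maximal cycles resemble the safe
components of canonical history-deterministic automata~\cite{AK22,CLW26}. Our
hardness proof uses the ability of a co-B\"uchi automaton to alternate between
two tests, in the spirit of~\cite{BGHH17}.

\section{Preliminaries}

We fix a finite alphabet $\Sigma$. For a language $f$ of finite or infinite
words and $x\in\Sigma^*$, we write $f\cdot x=\{w\mid xw\in f\}$ and call this a
\emph{residual} of $f$. A word $xy^\omega$ is \emph{ultimately periodic} (UP).
Relations are composed from left to right, and $R\rho$ is the image of a set
$R$ under a relation $\rho$.

\paragraph{Finite automata.}
A \emph{transition system} (TS) $\T$ is a finite, complete and deterministic
automaton without an acceptance condition; $\T(x)$ is its state after reading
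$x$. A \emph{deterministic parity automaton} (DPA) is a TS with a priority on
each transition. It accepts if the least priority seen infinitely often is
even. DPAs recognise exactly the $\omega$-regular languages, and two different
$\omega$-regular languages differ on a UP-word~\cite{PP04}. A wDBA is a
deterministic B\"uchi automaton in which no strongly connected component mixes
accepting and rejecting states.

A \emph{graph} is a finite directed graph with edges labelled by letters. For a
vertex $v$, we let $\Safe(v)$ be the set of labels of infinite paths from $v$.

\paragraph{Pushdown automata.}
A DPDA $\PP$ has a finite set $Q$ of states, an initial state $q_0$, a stack
alphabet $\Gamma$, a transition function $\delta$, and a family
$\F\subseteq 2^Q$ given by a Boolean circuit. Its size $n$ is the length of its
description. A \emph{configuration} is a pair $(q,\gamma)\in Q\times\Gamma^*$,
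with the top of the stack on the left. Every state $q$ is of one of three
kinds:
\begin{itemize}
\item a \emph{reading} state moves from $(q,\gamma)$ to $(\delta(q,a),\gamma)$
on each letter $a$;
\item a \emph{pushing} state moves from $(q,\gamma)$ to $(q',A\gamma)$, where
$\delta(q)=(q',A)$;
\item a \emph{popping} state moves from $(q,A\gamma)$ to
$(\delta(q,A),\gamma)$.
\end{itemize}
The last two kinds of moves are \emph{silent}. An infinite run is accepting if
the set of states it visits infinitely often is in $\F$.

We assume that there is no infinite silent run, and that no configuration
reachable from $(q_0,\eps)$ has a popping state and an empty stack. The usual
model is brought into this form in polynomial time. One splits its moves, adds
a bottom marker, and redirects blocked computations to a rejecting sink, as
well as all states that diverge silently from the empty stack.

We write $L(c)$ for the language accepted from a reachable configuration $c$,
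and put $L=L(q_0,\eps)$. If a run from $c$ to $c'$ reads $x$, then
$L(c')=L(c)\cdot x$.

\paragraph{Stack segments.}
For $F\subseteq Q$, an \emph{$F$-run} is a run whose moves all start in states
of $F$. We write $r\push{\beta}_F r'$ if some $F$-run leads from $(r,\eps)$ to
$(r',\beta)$. Such a run \emph{pushes} $\beta$, and it can be executed on top
of any stack. A run \emph{pops $\beta$ from $p$ to $p'$} if it leads from
$(p,\beta)$ to $(p',\eps)$ and the stack is empty only at its end. The relation
$\pop_F(\beta)$ contains the pairs $(p,p')$ for which some $F$-run does this,
and the partial function $\sil_F(\beta)$ contains those for which a silent
$F$-run does. Both $\pop_F$ and $\sil_F$ are monoid morphisms. We omit the
subscript when $F=Q$.

We use three basic facts.
\begin{description}
\item[(P1)] $r\push{\alpha\beta}_F r''$ holds iff
$r\push{\beta}_F r'\push{\alpha}_F r''$ for some $r'$. To see this, cut the run
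at the last time its stack has height $|\beta|$.
\item[(P2)] If $(q,\alpha\gamma)$ and $(q,\alpha\gamma')$ are reachable and
$L(p,\gamma)=L(p,\gamma')$ for all $p\in\{q\}\pop(\alpha)$, then
$L(q,\alpha\gamma)=L(q,\alpha\gamma')$. Indeed, the two runs on a word agree
until $\alpha$ is popped.
\item[(P3)] For a nondeterministic B\"uchi automaton $\A$, emptiness of
$L(\A)\cap L$ and of $L(\A)\setminus L$ is decidable in time
$2^{\poly(n)}\cdot\poly(|\A|)$. Each of these sets, if nonempty, contains a
UP-word. This is the emptiness test for B\"uchi pushdown systems~\cite{BEM97},
applied to a product that guesses the set of recurring states of $\PP$.
\end{description}

The next lemma describes what happens when one segment is repeated.

\begin{lemma}\label{lem:pump}
Let $F,R\subseteq Q$ and $\beta,\gamma\in\Gamma^*$.
\begin{enumerate}
\item[(a)] Let $\C$ be a set of configurations that is closed under $F$-runs
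and contains $(p,\beta^j\gamma)$ for all $p\in R$ and $j\ge0$. Let $J$ map $\C$
to a finite set of languages, such that $J(c')=J(c)\cdot x$ whenever an $F$-run
from $c$ to $c'$ reads $x$. Suppose that for each $p\in R$ there are
$p^-\in R$ and an $F$-run from $(p^-,\beta)$ to $(p,\eps)$. Then there is
$k\ge1$ with $J(p,\beta^{jk}\gamma)=J(p,\gamma)$ for all $p\in R$ and $j\ge0$.
\item[(b)] If an $F$-run pops $\beta^N$, ends in state $p'$ and reads at most
$\ell$ letters, where $N\ge(\ell+1)(|Q|+1)$, then $\sil_F(\beta)$ is defined at
$p'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $V_j=(J(p,\beta^j\gamma))_{p\in R}$. The given runs yield a function
$G$ with $V_j=G(V_{j+1})$ for all $j$. Some vector $V$ occurs infinitely often,
so $G^k(V)=V$ for some $k\ge1$. Every $V_j$ is an iterated image of $V$, and is
therefore fixed by $G^k$ too. Hence $V_j=G^k(V_{j+k})=V_{j+k}$.

(b) Some $|Q|$ consecutive copies of $\beta$ are popped silently, and a state
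repeats at their boundaries. Silent runs are deterministic, so all later
boundary states lie on a cycle of $\sil_F(\beta)$.
\end{proof}

\section{Comparing loop words using levels}\label{sec:levels}

In a wDBA, one loop word per state determines acceptance. For general
languages, we have to rank the loop words. The ranking has to depend on $L$
rather than on the runs of $\PP$, because the loops of $\PP$ need not form
regular sets.

\begin{example}\label{ex:union}
Let $A$ and $B$ be deterministic context-free languages of finite words, and
let a fresh letter $\#$ split the input into \emph{records}. A DPDA can test
records for membership in $A$ until one fails, then test for $B$ until one
fails, and so on. Accepting when it switches finitely often is a co-B\"uchi
condition. The resulting language $L_{A,B}$ consists of the words that have
finitely many $\#$, or almost all records in $A$, or almost all records in $B$.
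If $A\subseteq B$ and $B$ is regular, then $L_{A,B}$ is $\omega$-regular
whatever $A$ is.
\end{example}

In this section, assume that $L$ is $\omega$-regular. We fix a surjective
morphism $\varphi$ from $\Sigma^*$ to a finite monoid $M$ such that
$\varphi^{-1}(1)=\{\eps\}$ and, for every residual $f$ of $L$,
\begin{itemize}
\item $f\cdot x$ depends only on $f$ and $\varphi(x)$, so that we may write
$f\cdot\varphi(x)$;
\item for nonempty words $y_j$, whether $y_1y_2\cdots\in f$ depends only on $f$
and the sequence of the $\varphi(y_j)$.
\end{itemize}
The transition monoid of a DPA for $L$, extended with least priorities, has
these properties. None of our bounds depends on $|M|$. We need two standard
facts on finite semigroups~\cite{PP04}.
\begin{description}
\item[(S1)] If $m\in MmsM$, then $m\in msM$.
\item[(S2)] If $\theta$ is an idempotent in the minimal ideal of a finite
semigroup $E$, then $\theta E\theta$ is a group with identity $\theta$.
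\end{description}

\begin{definition}
A \emph{cycle} is a pair $(f,e)$ of a residual $f$ of $L$ and an idempotent
$e\neq1$ with $f\cdot e=f$. It is \emph{accepting} if $y^\omega\in f$ for the
words $y$ with $\varphi(y)=e$. We define
\[
(f,e)\preceq(g,d)\quad\text{iff}\quad
g\cdot s=f\text{ and }dset=d\text{ for some }s,t\in M,
\]
and $\Path(e)=\{w\in\Sigma^*\mid e\in e\varphi(w)M\}$.
\end{definition}

The language $\Path(e)$ is regular and prefix-closed. The relation $\preceq$ is
a preorder: if $s,t$ witness $(f,e)\preceq(g,d)$ and $s',t'$ witness
$(g,d)\preceq(g',d')$, then $s'ds$ and $tt'$ witness $(f,e)\preceq(g',d')$. Two
cycles are \emph{equivalent} if each is below the other. Every UP-word can be
written as $xy^\omega$ with $\varphi(y)$ idempotent and $x$ ending in $y$. Then
$(f\cdot x,\varphi(y))$ is a cycle for every residual $f$.

\begin{lemma}
Of two equivalent cycles, either both or neither are accepting.
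\end{lemma}

\begin{proof}
Let $s,t$ witness $(f,e)\preceq(g,d)$. The converse relation gives $e\in MdM$.
Put $a=dse$ and $b=etd$, so that $ab=d$ and $g\cdot a=f$. The element $e'=ba$
is idempotent and satisfies $ee'=e'=e'e$. From $d=ae'b$ we get $e\in Mee'M$, so
$e\in e'M$ by (S1). Hence $e=e'e=e'$. For words $x,y$ with images $a,b$, we
have $(xy)^\omega\in g$ iff $(yx)^\omega\in f$.
\end{proof}

Working downwards along $\preceq$, we define the \emph{level} $\lev(C)$ of a
cycle $C$. It is the least natural number that is even exactly if $C$ is
accepting, and that is at least the level of every cycle strictly above $C$.
Equivalent cycles have the same level, and $C\preceq C'$ implies
$\lev(C)\ge\lev(C')$.

A cycle is \emph{maximal} if all cycles strictly above it have a smaller level.
Every cycle is below a maximal cycle of the same level. A maximal cycle of
level $i\ge2$ is below a maximal cycle of level $i-1$, since its level would
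otherwise be at most $i-2$.

\section{Our translation algorithm}

We first outline the algorithm. It is built around the following notion.

\begin{definition}\label{def:guide}
Let $L$ be $\omega$-regular. A graph is a \emph{guide} for $L$ if, for every
residual $f$ and word $y$ such that $(f,\varphi(y))$ is a cycle, it has a
vertex $v$ such that
\begin{enumerate}
\item $y^\omega\in\Safe(v)$, and
\item $\lev(f\cdot x,\varphi(z))\ge\lev(f,\varphi(y))$ whenever
$xz^\omega\in\Safe(v)$ and $(f\cdot x,\varphi(z))$ is a cycle.
\end{enumerate}
\end{definition}

We show that maximal cycles can be read off from $\PP$
(Section~\ref{sec:patterns}), and deduce that there is a guide of singly
exponential size (Section~\ref{sec:guide}). The algorithm tries all graphs of
this size. From each graph it builds a TS (Section~\ref{sec:ts}) and then an
acceptance condition (Section~\ref{sec:marking}). The second step ends with a
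test that passes only if the result is correct, and that always passes for a
guide.

\subsection{Describing maximal cycles}\label{sec:patterns}

A \emph{pattern} is a triple $\kappa=(h,\HH,\theta)$. Here $h\in Q$, the family
$\HH$ is a nonempty chain of nonempty subsets of $Q$ under inclusion, and
$\theta$ is an $\HH$-indexed tuple of relations on $Q$. There are
$2^{\poly(n)}$ patterns. The \emph{type} of a stack word $\beta$ is
$\tau_\HH(\beta)=(\pop_H(\beta))_{H\in\HH}$, and types are multiplied
componentwise.

Let $F$ be the least set in $\HH$. A \emph{$\kappa$-loop} is an $F$-run from
$(h,\eps)$ to some $(h,\beta)$ that reads a nonempty word and satisfies
$\tau_\HH(\beta)\theta=\theta$. One $\kappa$-loop followed by another is a
$\kappa$-loop. We let $K_\kappa$ be the set of prefixes of the words read by
$\kappa$-loops. Intuitively, the condition on $\theta$ prevents a loop from
cutting off access to the stack below it.

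\begin{lemma}\label{lem:pattern}
Let $L$ be $\omega$-regular. Every maximal cycle of level $i$ is equivalent to
a cycle $(f,e)$ for which there are a pattern $\kappa=(h,\HH,\theta)$ and a
reachable configuration $(h,\gamma)$ with
\[
L(h,\gamma)=f,\qquad \Path(e)=K_\kappa,\qquad i\le|\HH|,
\]
and such that the least set of $\HH$ is in $\F$ iff $i$ is even. In particular,
all levels are at most $|Q|$.
\end{lemma}

\begin{proof}
We use induction on $i$. Let $(f_0,e_0)$ be the given cycle.

\smallskip\noindent\emph{Step 1: a starting configuration.}
If $i\le1$, let $c_0$ be any reachable configuration with $L(c_0)=f_0$.

If $i\ge2$, the induction hypothesis gives a cycle $(g,d)\succeq(f_0,e_0)$ of
level $i-1$, with a pattern $\kappa'=(h',\HH',\theta')$ and a configuration
$(h',\gamma')$. Let $F'$ be the least set of $\HH'$. Choose $s,t$ with
$g\cdot s=f_0$ and $dse_0t=d$, and a word $x$ with $\varphi(x)=se_0$. Let $c_0$
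be reached from $(h',\gamma')$ by reading $x$. Then $L(c_0)=f_0$ and
\begin{equation}\label{eq:parent}
x\,\Path(e_0)\subseteq\Path(d)=K_{\kappa'}.
\end{equation}

\smallskip\noindent\emph{Step 2: the pattern.}
Call a finite run from $c_0$ \emph{admissible} if it reads a word
$w\in\Path(e_0)$. Its \emph{mark} consists of its last state and the element
$e_0\varphi(w)$. Call the run \emph{closed} if no admissible extension ends
with a lower stack. This property depends only on the mark. For a closed run,
the set of marks of its admissible extensions also depends only on the mark.

Every admissible run has a closed admissible extension, namely one of least
stack height. As there are finitely many marks, we can choose a closed run
whose mark $(h,m)$ can be reached again from every admissible extension. Let
this run read $w_0$ and end in $c=(h,\gamma)$.

Let $\Lambda$ be the set of runs from $(h,\eps)$ to state $h$ that read a
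nonempty word $y$ with $m\varphi(y)=m$. It is closed under composition. By the
choice of $(h,m)$,
\begin{equation}\label{eq:extend}
\text{every $w$ with $e_0\in m\varphi(w)M$ is a prefix of a word read by a run
in $\Lambda$.}
\end{equation}
Let $F$ be the set of states visited by runs in $\Lambda$. If $i\le1$, put
$\HH=\{Q,F\}$.

If $i\ge2$, put $\HH=\HH'\cup\{F\}$. To see that this is a chain, let $y$ be
read by a run in $\Lambda$. By~\eqref{eq:parent}, all words $xw_0y^j$ are in
$K_{\kappa'}$. By determinism, the run from $(h',\eps)$ on $xw_0y^\omega$
exists and is an $F'$-run. Hence $F\subseteq F'$, and $\gamma=\alpha\gamma'$
for some $\alpha$. In both cases, the construction gives $Q\in\HH$.

The types of the words pushed by runs in $\Lambda$ form a finite semigroup $E$.
By composing suitable runs and taking a power, we find $\lambda_0\in\Lambda$,
reading $y_0$ and pushing $\beta_0$, such that
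\begin{itemize}
\item $\lambda_0$ visits all of $F$;
\item $y_0=y_1y_2y_3$ with $m\varphi(y_1)=e_0=\varphi(y_2)$, which
\eqref{eq:extend} makes possible;
\item $e=\varphi(y_0)$ and $\theta=\tau_\HH(\beta_0)$ are idempotent, and
$\theta$ is in the minimal ideal of $E$.
\end{itemize}
Put $\kappa=(h,\HH,\theta)$ and $f=L(c)=f_0\cdot m$. Since $me=m$, the pair
$(f,e)$ is a cycle. The elements $m,\varphi(y_1)$ witness
$(f,e)\preceq(f_0,e_0)$, and $\varphi(y_1),\varphi(y_3)$ witness the converse.
So $(f,e)$ is maximal of level $i$.

The run from $c$ on $y_0^\omega$ visits exactly $F$ infinitely often. Thus
$F\in\F$ iff $i$ is even. For $i\ge2$ this gives $F\ne F'$, and so $i\le|\HH|$
in all cases.

\smallskip\noindent\emph{Step 3: $\Path(e)\subseteq K_\kappa$.}
If $e\varphi(w)t'=e$, then $m\varphi(w)t'=m$. By~\eqref{eq:extend}, $w$ is then
a prefix of the word read by some $\lambda\in\Lambda$. Let $\lambda$ push
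$\beta$. By (S2), there is $\eta\in E$ with $\eta\,\tau_\HH(\beta)\theta=\theta$.
So $\lambda$, followed by a run in $\Lambda$ that pushes a word of type $\eta$,
is a $\kappa$-loop.

\smallskip\noindent\emph{Step 4: $K_\kappa\subseteq\Path(e)$.}
Let $\lambda$ be a $\kappa$-loop that reads $y$ and pushes $\beta$. The run
$\lambda_0\lambda\lambda_0$ reads $z=y_0yy_0$ and pushes
$\beta_1=\beta_0\beta\beta_0$, which has type $\theta$.

We first show that a power of $z$ leads back to $f$. Let
$R=\{h\}\pop(\beta_0)$. As $Q\in\HH$ and $\theta$ is idempotent, we have
$R=\{h\}\pop(\beta_1)=R\,\pop(\beta_1)$. All configurations
$(p,\beta_1^j\gamma)$ with $p\in R$ are reachable from $c$. By
Lemma~\ref{lem:pump}(a), there is $k\ge1$ with
$L(p,\beta_1^k\gamma)=L(p,\gamma)$ for all $p\in R$, and we may take $k$ such
that $e'=\varphi(z^k)$ is idempotent. Since $e'=ee'=e'e$, (P2) yields
\[
f\cdot e'=f\cdot z^ky_0=L(h,\beta_0\beta_1^k\gamma)=L(h,\beta_0\gamma)=f.
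\]
So $(f,e')$ is a cycle, and $(f,e)\preceq(f,e')$. The run from $c$ on
$z^\omega$ visits exactly $F$ infinitely often. Hence $\lev(f,e')$ has the
parity of $i$.

We claim that $\lev(f,e')\ge i$. For $i\le1$, this follows from its parity. For
$i\ge2$, it suffices to show $(f,e')\preceq(g,d)$.

Put $u=xw_0y_0y_0$. An $F'$-run reading $u$ leads from $(h',\eps)$ to
$c_1=(h,\beta_0\beta_0\alpha)$. Since $uy_0\in K_{\kappa'}$, some $F'$-run
$\mu$ from $c_1$ completes it to a $\kappa'$-loop. Reading $z^k$ from $c_1$
instead is an $F'$-run to
\[
c_2=(h,\beta_0\,\zeta\,\beta_0\alpha),\qquad
\text{where }\zeta=\beta\beta_0\beta_1^{k-1}\beta_0\text{ has type }\theta.
\]
This run can also be completed to a $\kappa'$-loop:
\begin{itemize}
\item Suppose that $\mu$ pops the top $\beta_0$ and arrives in
$(p,\beta_0\alpha)$. As $\pop_{F'}(\beta_0\zeta)=\pop_{F'}(\beta_0)$, an
$F'$-run leads from $c_2$ to the same configuration. We continue as in $\mu$.
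\item Otherwise $\mu$ ends in some $(h',\alpha'\beta_0\alpha)$ without exposing
$\beta_0\alpha$. The same moves lead from $c_2$ to
$(h',\alpha'\zeta\beta_0\alpha)$. The two stacks have the same image under
$\tau_{\HH'}$, because $\HH'\subseteq\HH$.
\end{itemize}
Thus $uz^k\in K_{\kappa'}=\Path(d)$. As $g\cdot u=f$, we obtain
$(f,e')\preceq(g,d)$, and the claim follows.

Since $(f,e)$ is maximal, $(f,e')$ is equivalent to it. Hence
$e\in Me'M=Mee'M$, and (S1) gives $e\in ee'M\subseteq e\varphi(y)M$. So $y$ and
all its prefixes are in $\Path(e)$.
\end{proof}

\subsection{A small guide}\label{sec:guide}

A deterministic automaton for $K_\kappa$ is too expensive for our purposes,
since we will pay another exponential in the size of the guide. We therefore
use nondeterminism. The idea is to guess the state in which each stack cell
will be popped, and to contract the stack between two cells with the same
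guess.

\begin{lemma}\label{lem:graph}
If $K_\kappa$ is regular and nonempty, then it is the set of labels of the
finite paths from some vertex of a graph with $2^{\poly(n)}$ vertices.
\end{lemma}

\begin{proof}
Let $\kappa=(h,\HH,\theta)$, let $F$ be the least set of $\HH$, and write
$\tau$ for $\tau_\HH$. In this proof, all runs are $F$-runs and
$\Longrightarrow$ stands for $\Longrightarrow_F$.

Let $\C$ be the set of configurations reachable from $(h,\eps)$. A
configuration is \emph{live} if it has a run to some $(h,\beta)$ with
$\tau(\beta)\theta=\theta$. For $c\in\C$, let $K(c)$ be the set of words $w$
such that the shortest run from $c$ reading $w$ exists and ends in a live
configuration. If $c$ is reached by reading $x$, then $K(c)=K_\kappa\cdot x$.
This follows from determinism and the fact that a further $\kappa$-loop can
always be appended. So $K$ takes finitely many values, and
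$K(c)\neq\emptyset$ iff $c$ is live.

The \emph{label} of a stack is
$\lab(\gamma)=(\tau(\gamma),\{p\mid(p,\gamma)\text{ is live}\})$. A run from
$(p,\alpha\gamma)$ either pops $\alpha$ or leaves $\gamma$ untouched. Therefore
$\lab(\alpha\gamma)$ is determined by $\alpha$ and $\lab(\gamma)$.

A nonempty stack word $\beta$ is an \emph{$(r,p)$-block} if $r\push{\beta}r$,
if $r\push{\eps}p$, and if some run leads from $(p,\beta)$ to $(p,\eps)$.

\smallskip\noindent\emph{Claim.}
Let $h\push{\gamma}r$, and let $\beta,\beta'$ be $(r,p)$-blocks with
$\sil_F(\beta)=\sil_F(\beta')$ and $\lab(\beta\gamma)=\lab(\beta'\gamma)$. Then
$K(p,\beta\gamma)=K(p,\beta'\gamma)$.

\smallskip
To prove this, fix a word $w$. By Lemma~\ref{lem:pump}(a) with $R=\{p\}$, there
are arbitrarily large $N$ such that putting $\beta^N$ on top of the two stacks
changes neither language. Follow the two runs on $w$ from
$(p,\beta^N\beta\gamma)$ and $(p,\beta^N\beta'\gamma)$. They make the same
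moves until $\beta^N$ is popped. If they get stuck outside $F$ before that, $w$
is in neither language. If they finish reading $w$ before that, then both or
neither end in a live configuration, as the labels agree. Otherwise,
Lemma~\ref{lem:pump}(b) shows that they go on to pop $\beta$ and $\beta'$
silently, and they reach the same configuration. This proves the claim.

\smallskip\noindent\emph{The graph.}
A \emph{shape} of length $t$ consists of a state $q$, a \emph{base} $(r_0,l_0)$
and \emph{items} $(r_j,l_j,b_j)$ for $1\le j\le t$. Each $r_j$ is a state, each
$l_j$ is a label, and each $b_j$ is either a stack symbol or a pair
$(p,\sigma)$ of a state and a partial function on $Q$. A configuration
\emph{matches} the shape if it can be written as
$(q,\beta_t\cdots\beta_1\gamma)$ such that
\begin{itemize}
\item $h\push{\gamma}r_0\push{\beta_1}r_1\cdots\push{\beta_t}r_t\push{\eps}q$;
\item $\lab(\beta_j\cdots\beta_1\gamma)=l_j$ for $0\le j\le t$;
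\item if $b_j$ is a symbol, then $\beta_j=b_j$;
\item if $b_j=(p,\sigma)$, then $r_{j-1}=r_j$ and $\beta_j$ is an
$(r_j,p)$-block with $\sil_F(\beta_j)=\sigma$.
\end{itemize}
For a shape $Z$, let $K[Z]=\{K(c)\mid c\text{ matches }Z\}$. We write
$Z\xrightarrow{x}Z'$ if $X\cdot x\in K[Z']$ for every $X\in K[Z]$. These
relations compose.

The vertices of our graph are the shapes of length at most $2|Q|^2$ that are
matched by a live configuration. Such a shape has $\poly(n)$ bits, and all
configurations matching it are live. The edges are the relations
$\xrightarrow{a}$ for $a\in\Sigma$. We start in the shape of length $0$ with
state $h$ and base $(h,\lab(\eps))$. If a path labelled $x$ leads from there to
$Z$, then $K_\kappa\cdot x\in K[Z]$. This language is nonempty, so
$x\in K_\kappa$.

\smallskip\noindent\emph{Every loop labels a path.}
Fix a $\kappa$-loop. Each of its pushes creates a \emph{cell}. A cell is
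\emph{permanent} if the loop never pops it; the permanent cells lie at the
bottom of the stack. Any other cell has a \emph{key} $(r,p)$, where $r$ is the
state right after it is pushed and $p$ is the state in which it is popped.

As we follow the loop, we keep its stack factorised as
$\beta_t\cdots\beta_1\gamma$, where $\gamma$ holds the permanent cells. If a
factor $\beta_j$ has several cells, we require that its top cell and the cell
just below $\beta_j$ have the same key $(r,p)$. The parts of the loop between
the pushes and the pops of these two cells show that $\beta_j$ is then an
$(r,p)$-block. The factorisation thus defines a shape that the current
configuration matches. In it, $r_j$ is the state right after the top cell of
$\beta_j\cdots\beta_1\gamma$ was pushed, or $h$ if there is no such cell.

We update the factorisation by three operations. Each takes a shape $Z$ to a
shape $Z'$ with $Z\xrightarrow{x}Z'$, where $x$ is the word read.
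\begin{itemize}
\item \emph{Moving.} Perform the next move of the loop. If it is a pop, we
require $\beta_t$ to be a single cell. A pushed cell becomes a new factor. If
it is permanent, then $t=0$ and it joins $\gamma$ instead. The same move takes
every configuration matching $Z$ to one matching $Z'$.

\item \emph{Splitting.} If the next move is a pop and $\beta_t$ has several
cells, split $\beta_t$ into single cells. Here $\beta_t$ is an $(r,p)$-block
and the current state is $p$. Let $(p,\beta'\gamma')$ match $Z$, with top
factor $\beta'$. Then $\lab(\beta_t\gamma')=l_t=\lab(\beta'\gamma')$, so the
claim gives $K(p,\beta'\gamma')=K(p,\beta_t\gamma')$. The configuration
$(p,\beta_t\gamma')$ matches $Z'$.

\item \emph{Merging.} Let $(r_j,p_j)$ be the key of the top cell of $\beta_j$.
If $t>2|Q|^2$, there are $i\ge1$ and $k\ge i+2$ with $(r_i,p_i)=(r_k,p_k)$.
Merge $\beta_k\cdots\beta_{i+1}$ into one factor. Consider any configuration
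matching $Z$, with factors $\beta'_j$. For $i<j\le k$, some run leads from
$(p_j,\beta'_j)$ to $(p_{j-1},\eps)$. For a symbol, it is a part of the loop.
For a block, it exists by definition, as $p_j=p_{j-1}$. So
$\beta'_k\cdots\beta'_{i+1}$ is an $(r_k,p_k)$-block, and its image under
$\sil_F$ is determined by $Z$. Hence the configuration matches $Z'$.
\end{itemize}
After every move, we merge until $t\le2|Q|^2$. The shapes obtained after the
reading moves form the required path.
\end{proof}

\begin{lemma}\label{lem:guide}
There is a fixed polynomial $b$ such that, if $L$ is $\omega$-regular, then $L$
has a guide with at most $2^{b(n)}$ vertices.
\end{lemma}

\begin{proof}
Take the disjoint union of the graphs from Lemma~\ref{lem:graph}, over all
patterns $\kappa$ for which $K_\kappa$ is regular and nonempty. Let
$(f,\varphi(y))$ be a cycle. By Lemma~\ref{lem:pattern}, it is below a cycle
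$(g,d)$ of the same level with $\Path(d)=K_\kappa$ for some $\kappa$. So there
is a word $u$ with $g\cdot u=f$ and $uy^j\in K_\kappa$ for all $j$. By
K\"onig's lemma, $uy^\omega$ labels an infinite path from the start vertex for
$\kappa$. Let $v$ be its vertex after $u$.

Then $y^\omega\in\Safe(v)$. If $xz^\omega\in\Safe(v)$ and
$(f\cdot x,\varphi(z))$ is a cycle, then $uxz\in\Path(d)$. Therefore
$(f\cdot x,\varphi(z))\preceq(g,d)$, which gives the inequality on levels.
\end{proof}

\subsection{The TS construction}\label{sec:ts}

We now build a TS whose states determine the residuals of $L$. The following
example shows why it has to take limit behaviour into account.

\begin{example}\label{ex:phase}
Fix $k\ge2$. Consider the words $a^j\#w$, with $w\in\{0,1\}^\omega$, in which
$w$ has a $1$ at infinitely many positions congruent to $j$ modulo $k$. A DPDA
pushes the $a$'s, pops one for each letter of $w$, and then counts modulo $k$.
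The stack height after $\#$ matters modulo $k$. Yet the same finite words can
be extended to accepted words, whatever this height is.
\end{example}

Let $\G$ be any graph with vertex set $V$, where $|V|\le2^{b(n)}$. The
\emph{profile} of a stack word $\beta$ consists of $\pop(\beta)$, $\sil(\beta)$
and a relation on $Q\times V$. This relation links $(p,v)$ to $(p',v')$ if some
run pops $\beta$ from $p$ to $p'$ while reading the label of a path from $v$ to
$v'$. Profiles are multiplicative, and there are $2^{2^{\poly(n)}}$ of them.

\begin{lemma}\label{lem:replace}
Let $L$ be $\omega$-regular and $\G$ a guide for $L$. Let $\beta,\beta'$ be
nonempty words with the same profile such that $q_0\push{\gamma}r$,
$r\push{\beta}r$ and $r\push{\beta'}r$. Let $R\subseteq Q$ satisfy
$R\,\pop(\beta)=R$ and $r\push{\eps}p$ for all $p\in R$. Then
$L(p,\beta\gamma)=L(p,\beta'\gamma)$ for all $p\in R$.
\end{lemma}

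\begin{proof}
All configurations $(p,\xi\gamma)$ with $p\in R$ and $\xi\in\{\beta,\beta'\}^*$
are reachable. By Lemma~\ref{lem:pump}(a), we can put arbitrarily large powers
of $\beta$, or of $\beta'$, on top of any two of them without changing their
languages.

Suppose that $xy^\omega$ separates $L(p,\beta\gamma)$ from $L(p,\beta'\gamma)$,
where $e=\varphi(y)$ is idempotent and $x$ ends in $y$. Put
$f=L(p,\beta\gamma)\cdot x$ and $f'=L(p,\beta'\gamma)\cdot x$. The cycles
$(f,e)$ and $(f',e)$ have levels of different parity. By symmetry, assume that
$\lev(f,e)>\lev(f',e)$.

Put a large power $\beta^N$ on top of both stacks. The run on $xy^\omega$ must
pop $\beta^N$, since the word separates the two configurations. Let it arrive
in $p'\in R$. If it has read at most $|x|$ letters by then,
Lemma~\ref{lem:pump}(b) shows that both runs continue silently to the same
configuration, which is impossible. So it has read $xw_0$, where
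$y^\omega=w_0w$. We have
\[
L(p',\beta\gamma)=f\cdot w_0,\qquad L(p',\beta'\gamma)=f'\cdot w_0,
\]
and $w$ separates these languages.

Now put a positive power of $\beta'$ on top of these two stacks. As $w$ still
separates them, the run on $w$ from $p'$ pops $\beta'$. Let it do so by reading
$w_1$, and arrive in $p''$. Choose $w_2$ with $w_0w_1w_2\in y^*$.

Let $v$ be the vertex that Definition~\ref{def:guide} provides for $f$ and $y$.
Fix a path from $v$ labelled $y^\omega$. Let $v_1$ and $v_2$ be its vertices
after $w_0$ and after $w_0w_1$. As the profiles agree, some run pops $\beta$
from $p'$ to $p''$ while reading a word $w_1'$ that labels a path from $v_1$ to
$v_2$. Hence $w_0w_1'w_2y^\omega\in\Safe(v)$, and
\[
f\cdot w_0w_1'w_2=L(p'',\gamma)\cdot w_2=f'\cdot w_0w_1w_2=f'.
\]
The second property of $v$ gives $\lev(f',e)\ge\lev(f,e)$, a contradiction.
\end{proof}

\paragraph{Codes.}
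We assign a \emph{code} to each finite word $u$. Let the shortest run from
$(q_0,\eps)$ reading $u$ end in $(q,A_t\cdots A_1)$. Let $r_0=q_0$, and let
$r_j$ be the state right after the cell $A_j$ was pushed. For $0\le j\le t$,
put
\[
\nu_j=(r_j,R_j),\qquad\text{where }R_j=\{q\}\pop(A_t\cdots A_{j+1}).
\]
The code lists $q$ and the data recorded by the following procedure, which
starts with $j=0$. Let $k$ be the last index with $\nu_k=\nu_j$. Record
$\nu_j$, the profile of the segment $A_k\cdots A_{j+1}$, and whether this
segment is empty. If $k=t$, stop. Otherwise record $A_{k+1}$ and continue with
$j=k+1$.

No value $\nu_j$ is recorded twice, so there are at most $|Q|\cdot2^{|Q|}$
rounds. Consequently, there are $2^{2^{\poly(n)}}$ codes.

\paragraph{Building the TS.}
As in the TS learner of~\cite{ALST25}, states are named by representative
words, and we start from $S=\{\eps\}$. For each $u\in S$ and $a\in\Sigma$, we
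look for a word in $S$ with the same code as $ua$, and add $ua$ to $S$ if there
is none. This word becomes the $a$-successor of $u$. We call the resulting TS
$\T_\G$.

\begin{lemma}\label{lem:ts}
The TS $\T_\G$ has $2^{2^{\poly(n)}}$ states and can be computed in time
$2^{2^{\poly(n)}}$. If $L$ is $\omega$-regular and $\G$ is a guide for $L$,
then $\T_\G(x)=\T_\G(x')$ implies $L\cdot x=L\cdot x'$.
\end{lemma}

\begin{proof}
The representatives have different codes and form a prefix-closed set. This
bounds their number and their length. A DPDA without infinite silent runs
processes $u$ in $(|u|+1)\cdot2^{\poly(n)}$ moves. The profiles of single
symbols are found by pushdown reachability in the product of $\PP$ and $\G$.
This gives the time bound.

For the last statement, it suffices to show that words with the same code have
the same residual. Their stacks differ only in the recorded segments. We
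replace the segments of one stack by those of the other, one at a time.

Consider one replacement, from $(q,\alpha\beta\gamma)$ to
$(q,\alpha\beta'\gamma)$, with recorded value $(r,R)$. The recorded states give
$q_0\push{\gamma}r$, $r\push{\beta}r$, $r\push{\beta'}r$ and $r\push{\alpha}q$.
Replacements preserve $\pop$, so $R=\{q\}\pop(\alpha)$ and $R\,\pop(\beta)=R$.
Pushing and then popping $\alpha$ shows that $r\push{\eps}p$ for all $p\in R$.
By Lemma~\ref{lem:replace} and (P2), the language does not change.
\end{proof}

\subsection{Acceptance marking}\label{sec:marking}

Let $\T=\T_\G$, with state set $S$. For $U\subseteq S\times V$, define
\[
X(U)=\{xw\mid(\T(x),v)\in U\text{ and }w\in\Safe(v)\text{ for some }v\}.
\]

The breakpoint construction~\cite{MH84} gives a deterministic automaton for
$X(U)$. Its states are triples $(s,Y,Y')$ with $s\in S$ and
$Y'\subseteq Y\subseteq V$. The set $Y$ holds the endpoints of all paths that
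were started, up to now, at a pair in $U$. The set $Y'$ follows the paths that
were present at the last \emph{reset}. When $Y'$ becomes empty, a reset sets it
to $Y$. By K\"onig's lemma, a word is in $X(U)$ iff it causes finitely many
resets. Since $\T$ is deterministic, subsets are taken only of $V$, and there
are at most $|S|\cdot3^{|V|}$ states.

We mark pairs from the highest level downwards. Put $X_{|Q|+1}=\emptyset$. For
$i=|Q|,\dots,0$, let $U_i$ be the set of pairs $(s,v)$ such that
\[
X(\{(s,v)\})\setminus X_{i+1}\ \subseteq\
\begin{cases}
L&\text{if $i$ is even,}\\
\Sigma^\omega\setminus L&\text{if $i$ is odd,}
\end{cases}
\]
and put $X_i=X(U_i)$. Each of these inclusions is decided by (P3). We say that
$\G$ \emph{succeeds} if $X_0=\Sigma^\omega$.

\begin{lemma}\label{lem:marking}
If $\G$ succeeds, then $L$ has a DPA with $2^{2^{\poly(n)}}$ states. If $L$ is
$\omega$-regular and $\G$ is a guide for $L$, then $\G$ succeeds.
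\end{lemma}

\begin{proof}
A pair in $U_{i+1}$ satisfies the condition for $U_i$ vacuously, so
$X_{i+1}\subseteq X_i$. By construction, a word in $X_i\setminus X_{i+1}$ is in
$L$ iff $i$ is even. Take the product of the automata for
$X_1,\dots,X_{|Q|+1}$, the last of which resets in every step. Give a
transition the least priority $i$ such that the automaton for $X_{i+1}$ resets.
If $X_0=\Sigma^\omega$, this DPA recognises $L$.

Now let $\G$ be a guide. We show by downward induction on $i$ that
$uy^\omega\in X_i$ whenever $(L\cdot u,\varphi(y))$ is a cycle of level at
least $i$. For $i=|Q|+1$ there is no such cycle, by Lemma~\ref{lem:pattern}.
For smaller $i$, we may assume that the level is exactly $i$. Let $v$ be the
vertex that Definition~\ref{def:guide} provides for $f=L\cdot u$ and $y$. It
suffices to show that $(\T(u),v)\in U_i$.

If not, then by (P3) some UP-word violates the inclusion. By
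Lemma~\ref{lem:ts}, we can write it as $u'xz^\omega$, where $L\cdot u'=f$,
$xz^\omega\in\Safe(v)$, and $(f\cdot x,\varphi(z))$ is a cycle. The level of
this cycle is at least $i$ by the choice of $v$. It is at most $i$ by the
induction hypothesis, since the word is not in $X_{i+1}$. So the word is in $L$
iff $i$ is even, and it does not violate the inclusion.

Thus the $\omega$-regular language $X_0$ contains all UP-words, and it equals
$\Sigma^\omega$.
\end{proof}

\subsection{Correctness and Complexity}

The algorithm goes through all graphs with at most $2^{b(n)}$ vertices. It
returns the DPA of the first graph that succeeds. If none does, it reports that
$L$ is not $\omega$-regular. The monoid $M$ and the levels occur only in the
analysis. We have established the following:
\begin{enumerate}
\item every DPA that is returned recognises $L$ (Lemma~\ref{lem:marking});
\item if $L$ is $\omega$-regular, some graph succeeds (Lemmas~\ref{lem:guide}
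and~\ref{lem:marking});
\item there are $2^{2^{\poly(n)}}$ graphs, and each is processed in time
$2^{2^{\poly(n)}}$ (Lemma~\ref{lem:ts} and (P3)).
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\PP$ be a DPDA of size $n$ with a Muller condition given by a Boolean
circuit. If its language is $\omega$-regular, then it is recognised by a DPA
with $2^{2^{\poly(n)}}$ states. In deterministic time $2^{2^{\poly(n)}}$, one
can decide whether the language is $\omega$-regular and, if so, construct such
a DPA.
\end{theorem}

We can now answer the question from the introduction.

\begin{corollary}\label{cor:learn}
Given such a DPDA with language $L$, one can decide in time $2^{2^{\poly(n)}}$
whether $L$ has a wDBA, that is, whether the learner of~\cite{ALST25}
terminates on $L$. If it terminates, it asks at most $2^{2^{\poly(n)}}$
equivalence queries.
\end{corollary}

\begin{proof}
The language of a DPA has a wDBA iff no reachable strongly connected component
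contains both an accepting and a rejecting closed walk~\cite{Wag79}. This can
be checked in time polynomial in the DPA. The minimal wDBA has one state per
residual~\cite{Sta83}, so it is no larger than the DPA. The learner asks at
most one equivalence query per state of the minimal wDBA~\cite{ALST25}.
\end{proof}

\section{Lower bounds}

The optimality of the size bound is inherited from finite words.

\begin{theorem}\label{thm:size}
For every $k$, there is a DPDA of size $\poly(k)$ whose language has a wDBA,
but no DPA with fewer than $2^{2^k}$ states.
\end{theorem}

\begin{proof}
Meyer and Fischer~\cite{MF71} give regular languages $I_k$ of finite words that
have DPDAs of size $\poly(k)$ and at least $2^{2^k}$ residuals. Add a fresh
letter $\#$ to the alphabet. The language $I_k\#\Sigma^\omega$ has a wDBA, a
DPDA of size $\poly(k)$, and at least as many residuals as $I_k$.
\end{proof}

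For hardness, we use Example~\ref{ex:union} to hide an inclusion problem inside
the regularity problem.

\begin{theorem}\label{thm:hard}
Deciding whether the language of a DPDA is $\omega$-regular is EXPTIME-hard,
both for B\"uchi and for co-B\"uchi acceptance.
\end{theorem}

\begin{proof}
It is EXPTIME-complete to decide whether a pushdown automaton $\A$ and a list
of deterministic finite automata $\mathcal D_1,\dots,\mathcal D_k$ accept a
common finite word~\cite{HLMS12,SW15}. By using the transitions of $\A$ as
letters and adding a first dummy transition, we may assume that $\A$ is
deterministic, has no silent moves and rejects $\eps$.

A \emph{vector} is a word of length $k$ that lists one state of each
$\mathcal D_j$, and $\overline d$ denotes the reversal of $d$. Consider the
words
\[
c_1a_1\overline{d_1}\;c_2a_2\overline{d_2}\cdots c_ta_t\overline{d_t},
\]
with vectors $c_j,d_j$ and letters $a_j$. Such a word is in $K_1$ if $\A$
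accepts $a_1\cdots a_t$, the vector $c_1$ is initial, $d_t$ lists accepting
states, and each $d_j$ is the $a_j$-successor of $c_j$. It is in $K_2$ if
$c_{j+1}=d_j$ for all $j<t$. The given automata accept a common word iff
$K_1\cap K_2\neq\emptyset$.

Both languages have DPDAs of polynomial size. The one for $K_1$ simulates $\A$,
and uses the top of its stack to compare $c_j$ with $d_j$. The one for $K_2$
pushes $\overline{d_j}$ and pops it against $c_{j+1}$. Moreover, $K_2$ is
regular, because vectors have a fixed length.

With fresh letters $0$ and $1$, let $A=K_1\{0^j1^j\mid j\ge1\}$, and let $B$ be
the complement of $K_2\{0,1\}^*$. Example~\ref{ex:union} gives a co-B\"uchi
DPDA of polynomial size for $L_{A,B}$.

If $K_1\cap K_2=\emptyset$, then $A\subseteq B$, so $L_{A,B}$ is
$\omega$-regular. If $u\in K_1\cap K_2$, then for $i,j\ge1$ we have
$(u0^i1^j\#)^\omega\in L_{A,B}$ iff $i=j$. No finite monoid distinguishes all
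the words $0^i$, so $L_{A,B}$ is not $\omega$-regular. As EXPTIME is closed
under complement, this settles the co-B\"uchi case. Complementing the language
gives the B\"uchi case.
\end{proof}

\section{Conclusion}

We have shown that a deterministic pushdown automaton for an $\omega$-regular
language can be replaced by a deterministic parity automaton at a doubly
exponential cost, and that this cost is unavoidable. The translation runs in
doubly exponential time and detects when the language is not $\omega$-regular.
It also tells us in advance whether a wDBA learner will terminate on a
deterministic pushdown target.

The exact complexity of the regularity problem remains open between EXPTIME and
2-EXPTIME. A guide has only singly exponential size, so a faster algorithm
might come from finding and checking one without building the TS.

\end{document}
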